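\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the Bernstein-type inequality\\
for Gaussian quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive Bechar's Bernstein-type inequality for an indefinite Gaussian
quadratic form with a linear term, with its original constants, from a
single bound on a covariance matrix. The argument does not diagonalize
the form or compute its Laplace transform. It needs no inequality for
the logarithm and no distinction between positive and negative
eigenvalues.
\end{abstract}

\section*{The Bernstein-type inequality from one covariance bound}

To calibrate a penalty in Gaussian model selection, one has to know how
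far a quadratic function of the noise can stray from its mean, and one
needs explicit constants (see \cite{BM01} and the lectures \cite{M07}).
Exponential bounds for quadratic forms go back to Hanson and Wright
\cite{HW}. Laurent and Massart \cite{LM} obtained the now standard
constants for nonnegative combinations of squared Gaussian variables.
Bechar \cite{B} allowed coefficients of both signs and a linear term,
with a scale parameter that involves only the relevant side of the
spectrum. The proofs of such bounds that we know, including the short
ones in \cite[Example 2.12]{BLM}, \cite{HKZ} and \cite[Lemma B.11]{Sp},
compute the Laplace transform and then estimate one logarithm for each
eigenvalue.

In this note we replace the computation and the estimate by one
observation. Weighting the Gaussian law by the exponential of the
quadratic part gives another centered Gaussian law, and an upper bound
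on its covariance controls both the quadratic part and the linear part.
We state the result of \cite{B} in its two forms, first for a sum and
then for a matrix. Throughout, $z=(z_1,\dots,z_p)^T$ has independent
$N(0,1)$ coordinates, and $\|\cdot\|$ is the Euclidean norm of a vector
or the Frobenius norm of a matrix.

\begin{lemma}[Bechar]\label{lem:sum}
Let $a,b\in\mathbb{R}^p$, not both zero, and let
$T=\sum_{k=1}^p(a_kz_k^2+b_kz_k)$. Write
$a^{\pm}=\max\{0,\pm a_1,\dots,\pm a_p\}$. For every $x>0$,
\begin{align}
\Prob\Big[T\ge \sum_{k}a_k
 +2\sqrt{\textstyle\sum_{k}\big(a_k^2+\frac12b_k^2\big)}\,\sqrt{x}
 +2a^+x\Big]&\le e^{-x},\\
\Prob\Big[T\le \sum_{k}a_k
 -2\sqrt{\textstyle\sum_{k}\big(a_k^2+\frac12b_k^2\big)}\,\sqrt{x}
 -2a^-x\Big]&\le e^{-x}.
\end{align}
\end{lemma}

This is the case $A=\operatorname{diag}(a_1,\dots,a_p)$ of the next
lemma, which we prove directly.

\begin{lemma}[Bechar]\label{lem:matrix}
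Let $A$ be a real $p\times p$ matrix and let $b\in\mathbb{R}^p$, with
$A+A^T$ and $b$ not both zero. Let $T=z^TAz+b^Tz$. Write
$s^{\pm}=\max\{0,\pm s_1,\dots,\pm s_p\}$, where $s_1,\dots,s_p$ are the
eigenvalues of $\frac12(A+A^T)$. For every $x>0$,
\begin{align}
\Prob\Big[T\ge \tr A
 +2\sqrt{\tfrac14\|A+A^T\|^2+\tfrac12\|b\|^2}\,\sqrt{x}
 +2s^+x\Big]&\le e^{-x},\label{eq:upper}\\
\Prob\Big[T\le \tr A
 -2\sqrt{\tfrac14\|A+A^T\|^2+\tfrac12\|b\|^2}\,\sqrt{x}
 -2s^-x\Big]&\le e^{-x}.\label{eq:lower}
\end{align}
\end{lemma}

The words ``not both zero'' exclude only $T\equiv0$. This exclusion is
tacit in \cite{B}, and it is necessary, since the events above would
then have probability one. The appendix gives the proof of
Lemma~\ref{lem:matrix} and compares it with the earlier ones.

\appendix
\numberwithin{equation}{section}
\section{Proof of Lemma \ref{lem:matrix}}

For symmetric matrices, $M\preceq N$ means that $N-M$ is positive
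semidefinite.

\begin{proof}
Put
\[
S=\tfrac12(A+A^T),\qquad Q=z^TSz-\tr S,\qquad
v=\|S\|^2+\tfrac12\|b\|^2>0,
\]
so that $T-\tr A=Q+b^Tz$. We prove \eqref{eq:upper}; applied to $-T$, it
gives \eqref{eq:lower}.

Fix $x>0$. Multiplying $(A,b)$ by a positive constant does not change
the event in \eqref{eq:upper}, so we may assume that
$2s^++\sqrt{v/x}=1$. With $\delta=1-2s^+=\sqrt{v/x}>0$, the event reads
$Q+b^Tz\ge x+v/\delta$. By Markov's inequality, it suffices to show that
\begin{equation}\label{eq:goal}
\log\E\big[e^{Q+b^Tz}\big]\le v/\delta .
\end{equation}

For $0\le t\le1$ we have $I-2tS\succeq\delta I$. Consider the weighted
expectation $\E_t[f]=\E[fe^{tQ}]/\E[e^{tQ}]$. Under $\E_t$, the density
of $z$ is proportional to $\exp\big(-\frac12z^T(I-2tS)z\big)$, so $z$ is
a centered Gaussian vector with covariance
\begin{equation}\label{eq:cov}
C_t=(I-2tS)^{-1}\preceq I/\delta .
\end{equation}
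Since $C_t-I=2tC_tS$,
\begin{equation}\label{eq:key}
\frac{d}{dt}\log\E\big[e^{tQ}\big]=\E_t[Q]
=\tr\big(S(C_t-I)\big)=2t\tr(SC_tS)\le\frac{2t\|S\|^2}{\delta}.
\end{equation}
Integrating over $[0,1]$ gives $\log\E[e^Q]\le\|S\|^2/\delta$. Under
$\E_1$, the variable $b^Tz$ is centered Gaussian with variance
$b^TC_1b\le\|b\|^2/\delta$. Hence
\[
\log\E\big[e^{Q+b^Tz}\big]
=\log\E\big[e^{Q}\big]+\log\E_1\big[e^{b^Tz}\big]
\le\frac{\|S\|^2}{\delta}+\frac{\|b\|^2}{2\delta}
=\frac v\delta. \qedhere
\]
\end{proof}

\subsection*{Routine details of the proof}

The threshold takes the stated form because $v=\delta^2x$, so that
\[
2\sqrt{vx}+2s^+x=2\delta x+(1-\delta)x=x+v/\delta .
\]
Differentiation under the integral in \eqref{eq:key} is allowed because,
for all $t\in[0,1]$, the function $|Q|e^{tQ-\|z\|^2/2}$ is at most the
integrable function $|Q|e^{|\tr S|-\delta\|z\|^2/2}$. The last step of
\eqref{eq:key} is the bound $u^TC_tu\le\|u\|^2/\delta$, summed over the
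columns $u$ of $S$.

\subsection*{Comparison with the earlier proofs}

The proof in \cite{B} has four steps. It rotates $T$ into a sum of
independent terms, computes the Laplace transform of each term, proves
that
\begin{equation}\label{eq:old}
-\tfrac12\log(1-2s_ky)-s_ky\le\frac{s_k^2y^2}{1-2s^+y}
\qquad(y>0,\ 2s^+y<1)
\end{equation}
separately for $s_k>0$ and for $s_k\le0$, and passes to the tail by a
lemma of Birg\'e and Massart \cite{BM98}.

The shortest later arguments that we know expand the logarithm in a
power series. They treat nonnegative eigenvalues only \cite{HKZ}, or have
$\max\{s^+,s^-\}$ in place of $s^+$ \cite[Lemma B.11]{Sp}. To reach
Lemma~\ref{lem:matrix} in that way, negative eigenvalues need a second
inequality, since $2|s_k|y$ may lie outside the radius of convergence.
The signs require some care. If $s^+$ is replaced by $s_k$, then
\eqref{eq:old} fails for $s_k<0$, an error that Moshksar \cite{Mo} has
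pointed out in a published proof.

In the proof above, \eqref{eq:cov} and \eqref{eq:key} take the place of
the first three steps. The spectrum enters only through
$S\preceq s^+I$. Signs play no role, because \eqref{eq:cov} implies
$SC_tS\preceq S^2/\delta$ for every symmetric $S$. The only Laplace
transform whose value is used is that of a normal variable. The case
$s^+=0$ is simply $\delta=1$.

The tools themselves are classical. The use of Markov's inequality is
the Cram\'er--Chernoff method, and the first equality in \eqref{eq:key}
is the usual formula for the mean in an exponential family. Read in an
eigenbasis, the integral of \eqref{eq:key} is an integral form of the
remainder on the left of \eqref{eq:old}. The rescaling that replaces the
fourth step amounts to the standard choice of the Chernoff parameter,
which underlies the lemma of \cite{BM98} and is explicit in \cite{Sp}.
Sk\'orski \cite{Sk} also factors an exponential moment through a
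quadratically weighted law, in order to compare sub-Gaussian variables
with Gaussian ones; he then treats the Gaussian form by diagonalization.
The contribution of this note is only the short route from
\eqref{eq:cov} to the full inequality.

\end{document}
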